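# The smallest singular value in Theorem 12 of SE-Sync

Claude

*Autonomous unpublished manuscript*

Theorem 12 of [2] bounds the distance between the least-squares estimate $R^*$ and the ground truth $\underline R$ in orthogonal synchronization. Its original proof assumed, in effect, that the $d$ singular values of $\underline RR^{*T}$ are equal in the worst case. The note [1] corrects this step and sharpens the bound, but still controls only their sum. We ask whether the error can really collect in one singular value and, if so, whether another estimator avoids this.

Both answers are yes. Let $s$ be the smallest singular value divided by $n$, and let $\epsilon\le1$ bound the spectral norm of the perturbation divided by the spectral gap. We prove the following worst-case results.

- On the complete graph with an arbitrary perturbation, we find the exact limit of the smallest possible $s$ as $d\to\infty$ with $\epsilon\sqrt d$ fixed. It reaches zero at $\epsilon\sqrt d=\sqrt2$.
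- On the complete graph with orthogonal measurements and $d\ge2$, the largest possible $1-s$ has order $\min(\epsilon,\sqrt d\,\epsilon^2)$.
- On general weighted graphs with orthogonal measurements and $d\ge3$, it has order $\min(1,d\epsilon^2)$.
- For $\epsilon<1/2$, a different estimator, computed from eigenvectors by a semidefinite program, has $s\ge\sqrt{1-4\epsilon^2}$ in every dimension. For arbitrary perturbations, no estimator can improve this bound on a dense set of values of $\epsilon$.

## 1 Notation

We write $R=[R_1\ \cdots\ R_n]\in O(d)^n$. An *instance* consists of $\underline R\in O(d)^n$ and symmetric $dn\times dn$ matrices $\underline Q,\tilde Q\succeq0$ with $\underline R\,\underline Q=0$ and $\lambda_{d+1}(\underline Q)>0$. Put $\Delta Q=\tilde Q-\underline Q$. The instance has *noise level* $\epsilon$ if $\|\Delta Q\|_2\le\epsilon\lambda_{d+1}(\underline Q)$. A *minimizer* $R^*$ is a global minimizer of $\operatorname{Tr}(\tilde QR^TR)$ over $O(d)^n$.

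The orbit distance $d_{\mathcal O}(\underline R,R)=\min_{G\in O(d)}\|\underline R-GR\|_F$ satisfies $d_{\mathcal O}^2=2dn-2\|\underline RR^T\|_*$. Inequality (6) of [1], whose proof follows [3], is

$$d_{\mathcal O}(\underline R,R^*)\le4\sqrt{dn}\,\epsilon.\tag{1}$$

We study

$$s(R)=\tfrac1n\sigma_d(\underline RR^T),\qquad\text{for which}\qquad\min_{G\in O(d)}\|\underline R-GR\|_2^2=2n\,(1-s(R)).$$

The identity follows from $\sigma_d(A)=\max_{G\in O(d)}\lambda_{\min}(\operatorname{sym}GA)$, where $\operatorname{sym}A=(A+A^T)/2$. By (1),

$$1-s(R^*)\le8d\epsilon^2.\tag{2}$$

If the singular values were equal, the factor $d$ in (2) would be absent.

An instance is *complete* if $\underline Q=I-\frac1n\underline R^T\underline R$. This is the noiseless matrix of the complete graph with weights $1/n$, and its gap is $1$. An instance is *measured* if $\tilde Q$ is the connection Laplacian of a weighted graph with measurements $\tilde R_{ij}=\tilde R_{ji}^T\in O(d)$, and $\underline Q$ is the connection Laplacian with the same weights and measurements $\underline R_i^T\underline R_j$. The objective is then $\sum_{i<j}w_{ij}\|R_j-R_i\tilde R_{ij}\|_F^2$.

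In Sections 2–4 we change frames so that every $\underline R_i=I$. Then $s(R)=\sigma_d(\operatorname{avg}R_i)$, where $\operatorname{avg}$ denotes the average over the blocks. We write $|\cdot|$ for the Euclidean norm.

## 2 The minimizer can lose a direction

Define $T(1)=0$ and

$$T(m)=\min_{r\ge1}\frac{r(1-m)}{r-m}\,(r^2+1-m^2),\qquad0\le m<1.$$

This function decreases continuously and strictly from $2$ to $0$. It equals $2-m^2$ for $m\le1/2$, and $T(m)\sim\frac{27}4(1-m)$ as $m\to1$.

**Theorem 1.** *Fix $t>0$. Let $s_d(t)$ be the infimum of $s(R^*)$ over all $n$, all complete instances in dimension $d$ with noise level $t/\sqrt d$, and all minimizers. Then*

$$\lim_{d\to\infty}s_d(t)=\begin{cases}T^{-1}(t^2),&t<\sqrt2,\\0,&t\ge\sqrt2.\end{cases}$$

*Moreover, for each $d\ge3$ there is a complete instance with $n=2(d-1)$ and noise level $\sqrt{2/(d-1)}$ in which every minimizer has $s(R^*)=0$.*

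The noise level controls $v^T\Delta Q$ when the direction $v\in\mathbb R^d$ is repeated over all blocks. It does not prevent the perturbations of the other $d-1$ directions from all pointing toward $v$. Our examples are built this way.

### 2.1 A family of examples

Fix $a\in(0,1]$, $b,\kappa>0$ and a rational $p\in(0,1]$ with $q:=p/(d-1)<1$. Put $D=\operatorname{diag}(1,\kappa,\dots,\kappa)$. Let a fraction $1-p$ of the blocks of $U=[U_1\ \cdots\ U_n]$ equal $D$. Divide the others equally among the matrices

$$D\big(I-(1-a)e_1e_1^T-e_je_j^T\pm b\,e_je_1^T\big),\qquad2\le j\le d.$$

Set $Q_U=I-\frac1nU^TU$ and $N(R)=\operatorname{avg}R_iU_i^T$. Minimizing $\operatorname{Tr}(Q_UR^TR)$ is the same as maximizing $\|N(R)\|_F^2$. Since $U_i^Te_1$ equals $e_1$ or $ae_1$,

$$s(R)\le|N(R)e_1|+p(1-a).\tag{3}$$

For $W\succeq0$ let

$$\phi(W)=2\operatorname{avg}\operatorname{Tr}\big[(U_i^TWU_i)^{1/2}\big]-\operatorname{Tr}W.$$

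Maximizing $2\langle N',N(R)\rangle-\|N'\|_F^2$ over $R$ gives $\phi(N'^TN')$, and maximizing it over $N'$ gives $\|N(R)\|_F^2$. Hence

$$\phi\big(N(R)^TN(R)\big)\ge\|N(R)\|_F^2,\qquad\max_W\phi(W)=\max_R\|N(R)\|_F^2.\tag{4}$$

In particular, $N^TN$ maximizes $\phi$ whenever $R$ is optimal.

The function $\phi$ is concave and invariant under conjugation by signed permutations fixing $e_1$. Averaging any maximizer $W$ over this group gives a maximizer $\operatorname{diag}(\mu^2,\nu^2,\dots,\nu^2)$ with $\mu^2=W_{11}$ and $\mu,\nu\ge0$. On such matrices,

$$\phi=2p\sqrt{a^2\mu^2+b^2\kappa^2\nu^2}+2(1-p)\mu+2(d-1-p)\kappa\nu-\mu^2-(d-1)\nu^2.\tag{5}$$

This increases strictly in $\nu$ for $\nu<\kappa(1-q)$, so $\nu\ge\kappa(1-q)$. Either $\mu=0$ or the derivative in $\mu$ vanishes. In both cases,

$$\mu\le1-p+\frac{pa^2\mu}{\sqrt{a^2\mu^2+b^2\kappa^4(1-q)^2}}.\tag{6}$$

Now take $a=1$ and $\kappa^{-2}=1-q+qb^2$. Then $UU^T=nI$, so $\tilde Q=Q_U$ is an orthogonal projection. Since $\operatorname{avg}U_i=\operatorname{diag}(1,\kappa(1-q),\dots,\kappa(1-q))$, the distance between the projections $\tilde Q$ and $\underline Q$ satisfies

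$$\|\Delta Q\|_2^2=1-\kappa^2(1-q)^2=\kappa^2q(1-q+b^2).\tag{7}$$

Let $m\in(0,1)$ be rational with $T(m)<t^2$. Choose a rational $r\ge1$ such that

$$p=\frac{r(1-m)}{r-m},\qquad b^2=r^2-m^2$$

satisfy $p(1+b^2)<t^2$. By (7), the noise level is $t/\sqrt d$ for large $d$. If $\mu>0$, then (6) gives

$$1\le\frac{1-p}\mu+\frac p{\sqrt{\mu^2+b^2-o(1)}}.$$

Without the $o(1)$, the right side decreases strictly in $\mu$ and equals $1$ at $\mu=m$. Thus $s(R^*)\le m+o(1)$ by (3). This proves the upper bound on $\limsup s_d(t)$.

For the last assertion of the theorem, take $a=b=p=\kappa=1$. Then (7) equals $q(2-q)\le2/(d-1)$. With $\rho^2=\mu^2+\nu^2$, formula (5) becomes

$$(2\rho-\rho^2)+(d-2)(2\nu-\nu^2).$$

It is maximal only at $\rho=\nu=1$, which forces $\mu=0$.

Standard relaxations also fail on this example. The computation is unchanged for taller blocks with orthonormal columns, so every solution of the semidefinite relaxation of [2] has $\sum_iR_ie_1=0$. Rounding each eigenvector block $U_i$ to a nearest orthogonal matrix gives $R_ie_1=(e_1\pm e_j)/\sqrt2$, and hence $s\le1/\sqrt2$.

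### 2.2 A consequence of global optimality

Consider any complete instance with noise level $\epsilon$. Choose $R^*$ in its orbit so that $M=\operatorname{avg}R_i^*$ is symmetric positive semidefinite. Put $m=s(R^*)$ and fix a unit vector $v$ with $Mv=mv$. Define

$$E=-R^*\Delta Q,\qquad B=E+\epsilon R^*.$$

Their blocks satisfy

$$\operatorname{avg}E_iE_i^T\preceq\epsilon^2I,\qquad\operatorname{avg}B_iB_i^T\preceq4\epsilon^2I.\tag{8}$$

**Lemma 1.** *The function $\Phi(N)=2\operatorname{avg}\|N+B_i\|_*-\|N\|_F^2$ on $\mathbb R^{d\times d}$ is maximal at $N=M$. Moreover, $(M+B_i)R_i^{*T}$ is symmetric positive semidefinite for each $i$.*

*Proof.* The point $R^*$ maximizes

$$f(R)=\|\operatorname{avg}R_i\|_F^2+\tfrac1n\operatorname{Tr}\big(R(\epsilon I-\Delta Q)R^T\big).$$

Both terms are convex. With $f_0=\operatorname{avg}\langle R_i^*,B_i\rangle$, we therefore have

$$f(R)\ge2\operatorname{avg}\langle R_i,N+B_i\rangle-\|N\|_F^2-f_0,$$

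with equality at $(R,N)=(R^*,M)$. Maximizing over $R$ gives $\Phi(N)-f_0\le f(R^*)\le\Phi(M)-f_0$. Taking $N=M$ forces $\langle R_i^*,M+B_i\rangle=\|M+B_i\|_*$, which gives the second assertion. ∎

### 2.3 The matching bound

For $z>0$ and $a,b\ge0$, put

$$x(z,a,b)=\frac{z+a}{\sqrt{(z+a)^2+b^2}}.$$

This function is $(1/z)$-Lipschitz in each of $a$ and $b$.

**Lemma 2.** *Let $0<z<1$, $b_i\ge0$ and $c_i\in[0,1]$. If $\operatorname{avg}(b_i^2+c_i^2)\le t^2<T(z)$, then*

$$\operatorname{avg}x(z,1-c_i,b_i)\ge z+\tfrac16z(1-z)^{3/2}\big(T(z)-t^2\big).$$

*Proof.* If $x=x(z,1-c,b)$, then $b^2+c^2=c^2+(1+z-c)^2(x^{-2}-1)$. Minimizing over $c\in[0,1]$ gives

$$b^2+c^2\ge\begin{cases}\psi(x):=1-z^2+z^2/x^2,&x^2\le z/(1+z),\\(1+z)^2(1-x^2),&x^2\ge z/(1+z).\end{cases}\tag{9}$$

Substituting $x=z/r$ shows that $T(z)=(1-z)\min_{0<x\le z}\psi(x)/(1-x)$. Let $x_*=z/r_*$ attain this minimum, and let $\ell$ be the tangent line to $\psi$ at $x_*$. The first-order condition says that $\ell(1)\le0$, with equality unless $x_*=z$. In either case $\ell(z)=T(z)$.

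Convexity gives $\ell\le\psi$. The second branch of (9) is concave and is at least $\ell$ at both ends of its interval. Hence

$$b^2+c^2\ge\ell(x)=T(z)+\frac{2r_*^3}z(z-x).$$

Finally, $(1-z)r_*^2\le T(z)\le2$, so $z/(2r_*^3)\ge z(1-z)^{3/2}/6$. Averaging proves the lemma. ∎

To finish Theorem 1, let $0<m_1<m_2<1$ with $T(m_2)>t^2$. Suppose that there are instances with $d\to\infty$, $\epsilon=t/\sqrt d$ and $m\le m_1$. We derive a contradiction by increasing the eigenvalue $m$ in Lemma 1.

Fix $0<\eta<1-m_2$. Let $\Pi$ project onto the span $V$ of the eigenvectors of $M$ with eigenvalue below $1-\eta$. Then $v\in V$. By (1), $\operatorname{Tr}(I-M)\le8t^2$, so $k:=\dim V\le8t^2/\eta$. By (8), $\operatorname{avg}\|\Pi B_i\|_*\le2k\epsilon$. Set

$$F_i(z)=M+(z-m)vv^T+(I-\Pi)B_i,\qquad\Psi(z)=2\operatorname{avg}\|F_i(z)\|_*-z^2.$$

Lemma 1 gives

$$\Psi(m_2)\le\Psi(m)+8k\epsilon.\tag{10}$$

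We next bound the derivative of $\|F_i(z)\|_*$, dropping the index $i$ for the moment. Since $v^TF=zv^T$, the matrix $F^TF$ is $z^2vv^T$ plus a fixed positive semidefinite matrix. For $z>0$, it follows that

$$\frac d{dz}\|F\|_*=\frac{2z}\pi\int_0^\infty v^T(F^TF+y^2I)^{-1}v\,dy.$$

The reciprocal of the integrand is the minimum of $|Fu|^2+y^2|u|^2$ subject to $v^Tu=1$.

Put $\beta=(I-\Pi)Bv$, and let $A$ be the compression of $M+B$ to $V^\perp$. For $\zeta\in V^\perp$ we have $F(v+\zeta)=zv+\beta+A\zeta$. Suppose that $|\beta|\le b$ and $\sigma_{\min}(A)\ge a\ge0$. Take $\zeta=-\frac{a^2}{a^2+y^2}A^{-1}\beta$, or $\zeta=0$ if $a=0$. This bounds the minimum by $z^2+y^2+b^2y^2/(a^2+y^2)$. Therefore

$$\frac d{dz}\|F\|_*\ge\frac{2z}\pi\int_0^\infty\frac{(a^2+y^2)\,dy}{y^4+(z^2+a^2+b^2)y^2+z^2a^2}=x(z,a,b).\tag{11}$$

Now let

$$b_i=|(I-\Pi)E_iv|,\qquad c_i=\min\big\{1,\|(I-\Pi)E_i(I-\Pi)\|_2\big\}.$$

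These involve disjoint blocks of $E_i$, so $\operatorname{avg}(b_i^2+c_i^2)\le\operatorname{avg}\|E_i\|_F^2\le t^2$. In (11) we may take $b=b_i+\epsilon$ and $a=\max(0,1-c_i-\eta-\epsilon)$. Lemma 2 then gives, for $0<z\le m_2$,

$$\Psi'(z)\ge\tfrac13z(1-z)^{3/2}\big(T(m_2)-t^2\big)-2(\eta+2\epsilon)/z.$$

Fix $0<\delta<m_1$. Use this bound for $z\ge\delta$, and use $\Psi'(z)\ge-2z$ for $z<\delta$. Integrating from $m$ to $m_2$ and applying (10), we get

$$8k\epsilon+\delta^2+\frac{2(\eta+2\epsilon)}\delta\ge\frac{T(m_2)-t^2}3\int_{m_1}^{m_2}z(1-z)^{3/2}\,dz.$$

Let $d\to\infty$, then $\eta\to0$, then $\delta\to0$. The left side tends to zero, while the right side is a positive constant. This proves Theorem 1. ∎

## 3 Orthogonal measurements help on the complete graph

The examples used for Theorem 1 are not measured. For measured data on the complete graph, the rate changes.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for $d\ge2$ and $0<\epsilon\le1$. In every complete measured instance with noise level $\epsilon$, every minimizer satisfies*

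$$1-s(R^*)\le C\min(\epsilon,\sqrt d\,\epsilon^2).$$

*There is such an instance in which every minimizer satisfies $1-s(R^*)\ge c\min(\epsilon,\sqrt d\,\epsilon^2)$.*

*Proof of the upper bound.* Keep the notation of Section 2.2, and put $\gamma^2=\operatorname{avg}(|B_iv|^2+|B_i^Tv|^2)$. We first show that

$$1-m\le320\gamma^2.\tag{12}$$

By Lemma 1, $K_i=(M+B_i)R_i^{*T}$ is positive semidefinite. As in the perturbation theory of polar factors [10], we have

$$(K_i+mI)(R_i^*v-v)=B_iv-R_i^*B_i^Tv.$$

Since $\operatorname{avg}|R_i^*v-v|^2=2(1-m)$, this gives $m^2(1-m)\le\gamma^2$. That proves (12) for $m\ge1/2$.

For $m<1/2$, let $F_i'$ be the compression of $M+B_i$ to $v^\perp$. The triangle and pinching inequalities give

$$\|M+B_i\|_*\le\|F_i'\|_*+m+|B_iv|+|B_i^Tv|,$$
$$\|M+(1-m)vv^T+B_i\|_*\ge\|F_i'\|_*+1-|B_iv|.$$

So $\Phi(M+(1-m)vv^T)\le\Phi(M)$ implies $(1-m)^2\le2\sqrt5\,\gamma$. Hence $320\gamma^2\ge1$, and (12) follows.

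It remains to bound $\omega^2:=\operatorname{avg}|E_jv|^2$. Put $D_{ij}=\tilde R_{ij}-I$ and $D_{ii}=0$, so that $\Delta Q=-\frac1n(D_{ij})$ and $E_j=\operatorname{avg}_iR_i^*D_{ij}$. Orthogonality gives $|D_{ij}v|^2=-2v^TD_{ij}v$. Consequently

$$\omega^2\le-2\operatorname{avg}_{i,j}v^TD_{ij}v\le2\epsilon.$$

Suppose next that $\sqrt d\,\epsilon\le1$. The blocks $\bar D_j=\operatorname{avg}_iD_{ij}$ of $-\underline R\Delta Q$ satisfy $\operatorname{avg}\bar D_j\bar D_j^T\preceq\epsilon^2I$. The matrices $S_j=-\bar D_j-\bar D_j^T$ are positive semidefinite, so

$$|S_jv|^2\le\|S_j\|_2\,v^TS_jv\le4\|\bar D_j\|_F\,|\bar D_j^Tv|.$$

By Cauchy–Schwarz, $\operatorname{avg}|S_jv|^2\le4\sqrt d\,\epsilon^2$. Hence $(\operatorname{avg}|\bar D_jv|^2)^{1/2}\le\epsilon+2d^{1/4}\epsilon$.

Since $M\succeq0$, the norm $\|R^*-\underline R\|_F$ equals the orbit distance. By (1), the remaining term $(\underline R-R^*)\Delta Q$ of $E$ contributes at most $4\sqrt d\,\epsilon^2\le4\epsilon$ to $\omega$. Thus $\omega\le7d^{1/4}\epsilon$.

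In all cases $\omega^2\le49\min(\epsilon,\sqrt d\,\epsilon^2)$. Since $\gamma^2\le(\omega+\epsilon)^2+4\epsilon^2$, the bound follows from (12).

*Proof of the lower bound.* Put $p_0=\min(1/2,(d-1)\epsilon^2/32)$. In Section 2.1, choose a rational $p\in[p_0/2,p_0]$ and take

$$\kappa=1,\qquad a=1-\frac{\epsilon}{16\sqrt p}\ge\frac12,\qquad b^2=1-a^2.$$

Each $U_i$ is now an average of two orthogonal matrices. Moreover,

$$\operatorname{avg}(U_i-I)(U_i-I)^T=\operatorname{diag}\big(p(1-a)^2,\,q(1+b^2),\dots,q(1+b^2)\big)\preceq\frac{\epsilon^2}{16}I.$$

So $\|Q_U-\underline Q\|_2\le2\|U-\underline R\|_2/\sqrt n\le\epsilon/2$.

Inequality (6) first gives $\mu\le1$. Since $q\le1/2$, it then gives

$$\mu\le1-p+\frac{pa^2}{\sqrt{a^2+b^2/4}}\le1-p+pa(1-b^2/8).$$

Hence every maximizer of $\phi$ satisfies

$$\mu+p(1-a)\le1-\frac{pab^2}8\le1-\frac{\epsilon\sqrt p}{256}.\tag{13}$$

To obtain measured data, repeat each block many times; this does not change $\phi$. For $i<j$, draw independent orthogonal matrices $\tilde R_{ij}$ with mean $U_i^TU_j$. The off-diagonal part of $n(\tilde Q-Q_U)$ has bounded, centered, independent blocks, so the expected trace of its fourth power is $O_d(n^3)$. The block-diagonal part is bounded. We may therefore choose realizations with $\|\tilde Q-Q_U\|_2\to0$ as $n\to\infty$.

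For any minimizers of these instances, (4) shows that every limit point of $N(R^*)^TN(R^*)$ maximizes $\phi$. By (3) and (13), for large $n$ every minimizer has $1-s(R^*)\ge\epsilon\sqrt p/512$. This has the required order. ∎

## 4 They do not help on general graphs

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $d\ge3$ and $0<\epsilon\le1$, some measured instance with noise level $\epsilon$ has*

$$1-s(R^*)\ge c\min(1,d\epsilon^2)$$

*for every minimizer. Thus (2) has the correct order on measured instances.*

The proof uses a planar vortex that lowers its energy by leaving its plane, a mechanism known from liquid crystals [11]. We make many vortices leave their planes in the same direction.

*Proof.* Let $\Omega=[-1,1]^2$, and consider the square grid of mesh $1/L$ on $\Omega$, where $L\ge2$. For $\xi\in\partial\Omega$, let $A_\xi$ be the rotation through $2\arg\xi$ in the plane of $e_1,e_2$. For an $O(d)$-valued function $X$ on the grid, put

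$$\mathcal E_L(X)=\sum_{\xi\sim\xi'}\|X_\xi-X_{\xi'}\|_F^2+\sum_{\xi\in\partial\Omega}\|X_\xi-A_\xi\|_F^2.$$

A loop that rotates twice is contractible in $SO(3)$, so $A$ has a Lipschitz extension $\Omega\to SO(3)$. Sampling it gives $\min\mathcal E_L\le C_0$, independently of $L$ and of $d\ge3$.

Let $y_\xi\in\mathbb R^2$ consist of the first two entries of $X_\xi e_1$. We claim that there are $L$ and $c_0>0$, independent of $d$, such that $\mathcal E_L(X)\le C_0$ forces $|y_\xi|^2\le1-c_0$ at some vertex.

Otherwise there are configurations with $L\to\infty$, energy at most $C_0$, and $\min_\xi|y_\xi|\to1$. The piecewise linear interpolants of $y$ are bounded in $H^1(\Omega)$. A subsequence converges weakly in $H^1$, and strongly in $L^2(\Omega)$ and $L^2(\partial\Omega)$. Its limit $y$ has $|y|=1$ almost everywhere and boundary values $(\cos2\arg\xi,\sin2\arg\xi)$. The first property gives $\det\nabla y=0$. But $\int_\Omega\det\nabla y$ depends only on the boundary values and equals $2\pi$. This standard degree obstruction [9] proves the claim.

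Fix these $L$ and $c_0$. The energy is invariant under conjugation by $I_2\oplus O(d-2)$. So it has a minimizer $X$ with $|e_3^TX_\xi e_1|^2\ge c_0$ at some vertex, and there

$$|X_\xi^Te_3-e_3|^2\ge c_0.\tag{14}$$

We now build the graph. Take a *hub* of $h$ vertices, joined to each other by edges of weight $1/h$ and measurement $I$. Put $g=\min(h,\lfloor(d-1)/2\rfloor)$. Choose $g$ mutually orthogonal planes, all orthogonal to a unit vector $v$.

For each plane, take a copy of the grid with unit weights and measurements $I$. Conjugate its $A_\xi$ and $X_\xi$ by an orthogonal matrix that sends $\operatorname{span}(e_1,e_2)$ to that plane and $e_3$ to $v$. Join every hub vertex to every boundary vertex $\xi$ with weight $1/h$ and measurement $A_\xi$. All true blocks equal $I$.

The objective is at least $g\min\mathcal E_L$. Equality holds at the point $R^*$ that equals $I$ on the hub and the conjugated $X$ on each grid. So $R^*$ is a minimizer.

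Only the edges from the hub to the boundaries carry noise. Each grid has $8L$ boundary vertices and the planes are orthogonal, so

$$\|\Delta Q\|_2^2=\frac1h\Big\|\sum_\xi(A_\xi-I)(A_\xi-I)^T\Big\|_2\le\frac{32L}h.$$

For the gap, let $f$ be a real function on the vertices with mean zero on the hub. The hub edges contribute $\sum_{\rm hub}f_i^2$ to its Laplacian energy. The edges from the hub to a boundary vertex $\xi$ contribute at least $f_\xi^2$. Together with the grid edges, these terms bound $\sum f_\xi^2$ on each grid up to a constant depending only on $L$. Hence $\lambda_{d+1}(\underline Q)\ge c_1$ for an absolute $c_1>0$. Taking $h=\lceil C_1/\epsilon^2\rceil$ with a large absolute $C_1$ gives noise level $\epsilon/2$.

We have $n\le h(1+(2L+1)^2)$. By (14),

$$1-s(R^*)^2\ge1-|\operatorname{avg}R_i^{*T}v|^2=\frac1{n^2}\sum_{i<j}|R_i^{*T}v-R_j^{*T}v|^2\ge\frac{hgc_0}{n^2}.$$

The right side is at least a constant times $\min(1,d\epsilon^2)$.

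Finally, join each nonadjacent pair by an edge of very small weight with measurement $R_i^{*T}R_j^*$. These new edges form a connected spanning graph, so $R^*$ becomes the unique minimizer up to its orbit. The gap does not decrease, and small enough weights keep the noise level at $\epsilon$. ∎

## 5 A different estimator removes the dimension

Let the rows of $U\in\mathbb R^{d\times dn}$ be eigenvectors for the $d$ smallest eigenvalues of $\tilde Q$, scaled so that $UU^T=nI$. Choose

$$\hat R\in\operatorname*{arg\,max}_{R\in O(d)^n}\sigma_d(RU^T).\tag{15}$$

This requires no knowledge of $\epsilon$ or of the gap.

**Theorem 4.**

*(a) In every instance with noise level $\epsilon<1/2$, we have $s(\hat R)\ge\sqrt{1-4\epsilon^2}$.*

*(b) The maximum in (15), divided by $n$, equals the value of the semidefinite program*

$$\max\Big\{\lambda_{\min}\big(\operatorname{sym}\operatorname{avg}C_iU_i^T\big):\ \|C_i\|_2\le1\text{ for all }i\Big\}.\tag{16}$$

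*Given $U$, a point of $O(d)^n$ within $\eta$ of this value can be computed in time polynomial in $n$, $d$ and $\log(1/\eta)$.*

*(c) Let $1\le k<n/2$ and $\epsilon=\sqrt{k(n-k)}/n$. There is a matrix $\tilde Q$ with the following property. For every $R\in O(d)^n$, some complete instance with data $\tilde Q$ and noise level $\epsilon$ has all singular values of $\underline RR^T$ at most $n\sqrt{1-4\epsilon^2}$.*

At the noise levels in (c), which are dense in $(0,1/2)$, the estimator $\hat R$ is therefore exactly minimax for $s$ and for $d_{\mathcal O}$ simultaneously.

*Proof of (a).* Let $\theta(\cdot,\cdot)$ be the largest principal angle between row spaces. It satisfies the triangle inequality, and $\cos\theta(R,U)=\sigma_d(RU^T)/n$. For $\epsilon<1/2$, the $\sin2\Theta$ theorem of Davis and Kahan [7] gives $\theta(\underline R,U)\le\frac12\arcsin2\epsilon$. Since $\underline R$ is feasible in (15), we have $\theta(\hat R,U)\le\theta(\underline R,U)$. Hence $\theta(\hat R,\underline R)\le\arcsin2\epsilon$.

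*Proof of (b).* By the formula for $\sigma_d$ in Section 1, the maximum in (15) divided by $n$ is the value of (16) restricted to orthogonal $C_i$. We show that a small regularization makes the solution orthogonal.

Fix $0<\eta\le1$. Obtain $U_i'$ from $U_i$ by raising to $\eta$ every singular value below $\eta$. Put

$$S(C)=\operatorname{sym}\operatorname{avg}C_iU_i'^T,\qquad J(C)=\lambda_{\min}(S(C))+\eta\operatorname{Tr}S(C).$$

On the feasible set, $J$ differs from the objective of (16) by at most $3d\eta$.

We have $J(C)=\min\operatorname{Tr}(WS(C))$ over $W\succeq\eta I$ with $\operatorname{Tr}W=1+d\eta$. By the minimax theorem, one such $W$ satisfies

$$\max J=\max_C\operatorname{avg}\langle C_i,WU_i'\rangle=\operatorname{avg}\|WU_i'\|_*.$$

Write $WU_i'=H_iX_i$ with $X_i$ orthogonal and $H_i\succeq\eta^2I$. For every feasible $C$, the matrix $\operatorname{sym}(I-X_iC_i^T)$ is positive semidefinite. Hence

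$$\max J-J(C)\ge\operatorname{avg}\operatorname{Tr}\big(H_i(I-X_iC_i^T)\big)\ge\frac{\eta^2}2\operatorname{avg}\|X_i-C_i\|_F^2.\tag{17}$$

So the unique maximizer of $J$ is $X\in O(d)^n$. Letting $\eta\to0$ proves that the two values agree.

Maximizing $J$ is a semidefinite program over a product of norm balls, and can be done to accuracy $\eta^4/(2n)$ in polynomial time. By (17), the resulting blocks are within $\eta$ of the $X_i$. Their nearest orthogonal matrices are within $2\eta$ of the $X_i$, and so are optimal for (16) up to $O(d\eta)$. Rescaling $\eta$ finishes the proof.

*Proof of (c).* Put $p=k/n$ and $A=(n-k)^{-1/2}[I\ \cdots\ I\ \ 0\ \cdots\ 0]$, with $n-k$ identity blocks. Define

$$\tilde Q=pA^TA+(1-p)(I-A^TA).$$

Let $\underline R$ be any element of $O(d)^n$ whose first $n-k$ blocks are $I$. Write $\underline R/\sqrt n=\sqrt{1-p}\,A+\sqrt p\,Z$, where $ZZ^T=I$ and $AZ^T=0$. For the corresponding complete instance,

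$$\Delta Q=\epsilon(A^TZ+Z^TA)-p(I-A^TA-Z^TZ).$$

Its norm is $\epsilon$, since $p\le\epsilon$.

Given $R$, take a singular value decomposition $\sum_{i\le n-k}R_i^T=V_1\Sigma V_2^T$. Choose the last $k$ true blocks so that $\underline R_iR_i^T=V_1D_iV_2^T$ with diagonal sign matrices $D_i$. Each diagonal entry of $\Sigma$ lies in $[0,n-k]$. Adding $k$ suitable signs makes its absolute value at most $\max(n-2k,1)=n-2k=n\sqrt{1-4\epsilon^2}$. ∎

If $\underline R\in SO(d)^n$, we can also return rotations, at the cost of a constant factor. Let $\delta=\|\underline R-G\hat R\|_2$ for the best $G\in O(d)$. Each block with $\det(G\hat R_i)=-1$ is at spectral distance $2$ from $\underline R_i$. So the size $k$ of the smaller determinant class of $\hat R$ satisfies $4k\le d\delta^2$, and $\delta\ge2$ if $k\ge1$.

Negate one row in each block of that class, cycling through the $d$ rows. The change has squared spectral norm $4\lceil k/d\rceil\le2\delta^2$. After a global reflection if necessary, we obtain a point of $SO(d)^n$ whose spectral-norm distance from the $O(d)$-orbit of $\underline R$ is at most $(1+\sqrt2)\delta$.

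## 6 Comparison with earlier bounds

Theorem 12 of [2] gives a rate $\sqrt\epsilon$, and [1] improves it to $\epsilon$. Theorems 1–3 show that this improvement cannot be made uniformly in the dimension for the worst direction. For complete measured instances, Theorem 2 gives

$$\min_{G\in O(d)}\|\underline R-GR^*\|_2\le C'\sqrt{n\epsilon}$$

with an absolute constant $C'$, and the original exponent $1/2$ is the best one possible. For general graphs, Theorem 3 shows that no dimension-free bound on $1-s(R^*)$ tends to zero with $\epsilon$.

The closest deterministic results that we know control sums over the directions. Doherty, Rosen and Leonard [5] bound the Frobenius error over $SO(d)$ by $4\sqrt{2dn}\,\epsilon$ for the rounded spectral estimator, and by $8\sqrt{dn}\,\epsilon$ for the minimizer. For the semidefinite relaxation on a graph, McRae and Boumal [6, Corollary 3] show that the *mean* of the squared normalized singular values is at least $1-4\epsilon^2$. Theorem 4 obtains that bound for *each* singular value, with orthogonal blocks. It also gives

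$$d_{\mathcal O}(\underline R,\hat R)^2\le2dn\big(1-\sqrt{1-4\epsilon^2}\big),$$

which halves the constant in (1) as $\epsilon\to0$. The exactness of (16) is a hidden convexity statement, in the spirit of the results for a single rotation or orthogonal matrix in [8].

Under Gaussian noise, Ling proved blockwise bounds for the spectral estimator [12], and proposed the spectral-norm orbit distance as a route to removing a factor $\sqrt d$ from tightness guarantees [4, Section 3]. We do not address the Gaussian problem. Our examples show that a dimension-free linear bound for $R^*$ in that distance must use more about the noise than its spectral norm.
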